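# AN EXACT SUM RULE FOR THE EFFICIENT PARETO SUBDIFFERENTIAL OF CONVEX SET-VALUED MAPPINGS INTO VECTOR LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir and Echchaabaoui proved a sum rule for the weak and proper Pareto subdifferentials of convex set-valued mappings, assuming a qualification condition and regular subdifferentiability. Their formula is false for the efficient subdifferential. We replace its two summands by nets of operators that have a constant sum and satisfy each subgradient condition exactly from some index on. When the range space is a vector lattice, the resulting rule holds in the efficient, weak and proper cases, with no qualification condition and no closedness of the mappings. Regularity is replaced by a directedness condition, which every convex single-valued mapping satisfies. Outside a trivial case, this condition is also necessary for the efficient and weak rules. For these two rules, and mappings from $\mathbb R^n$ to $\mathbb R^m$ ordered componentwise, the nets reduce to Laurent polynomials with exponents between $-n$ and $n$. The upper bound $n$ is sharp in the efficient case. For finite-dimensional range spaces with a solid cone, the efficient rule forces the lattice order. A chain rule and a multiplier rule follow.

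**Keywords.** Efficient subdifferential; Pareto subdifferential; Set-valued convex mappings; Sum rule; Vector lattice.

## 1. INTRODUCTION

The starting point of this work is the main theorem of Laghdir and Echchaabaoui [1, Theorem 4.4], which extends a result of El Maghri and Laghdir [2] to convex set-valued mappings $F_1,F_2:X\rightrightarrows Y$. It states that

$$\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)=\partial^\sigma F_1(\bar x,\bar y_1)+\partial^sF_2(\bar x,\bar y_2),\tag{1.1}$$

where $\partial^s$ is the strong subdifferential. This equality sharpens the inclusions of Lin [3] and Taa [4]. It is subject to three restrictions. The efficiency must be weak or proper, $\sigma\in\{w,p\}$. A Moreau–Rockafellar or Attouch–Brézis condition must hold. Finally, $F_2$ must be $\sigma$-regular subdifferentiable, a property studied by Valadier [5] and Zowe [6].

Approximate versions of (1.1) appear in [7, 8]. Following Thibault [9], the authors of [10] remove the qualification condition for a proper $\varepsilon$-subdifferential. They work in reflexive spaces, under semicontinuity assumptions, with limits of approximate subgradients at nearby points. The recent rules in [11] are inclusions for a different, coderivative-based subdifferential. We know of no published rule of the form (1.1) that covers ordinary Pareto efficiency, $\sigma=e$, for general convex mappings. In fact (1.1) fails for $\sigma=e$ even for differentiable mappings from $\mathbb R$ to $\mathbb R^2$ (Example 4.1).

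Our aim is to remove the three restrictions together when $Y$ is a vector lattice, such as $\mathbb R^m$, $L^p$ or $C(K)$. Suppose that the values of $F_2$ are directed downward and that $\bar y_2$ is the least element of $F_2(\bar x)$. This is automatic if $F_2$ is single-valued. We prove that

$$\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)=\tilde\partial^\sigma F_1(\bar x,\bar y_1)\oplus\tilde\partial^sF_2(\bar x,\bar y_2),\qquad\sigma\in\{e,p,w\},\tag{1.2}$$

where the cone is assumed solid if $\sigma=w$. The right-hand side consists of the operators $T=A_\alpha+B_\alpha$, where the nets $(A_\alpha)$ and $(B_\alpha)$ eventually satisfy the Pareto and the strong subgradient condition at each point of the respective graph. No error terms occur, and the two nets are not tied by a common scalarization.

We also determine the limits of this rule.

- For $\sigma\in\{e,w\}$, we characterize the mappings $F_2$ for which (1.2) holds for all convex $F_1$ (Theorem 4.1).
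- For $X=\mathbb R^n$, $Y_+=\mathbb R^m_+$, $\sigma\in\{e,w\}$ and $\bar x\in\operatorname{int}\operatorname{dom}F_2$, one can take the net $B_0+tB_1+\dots+t^nB_n$, $t\downarrow0$, with $B_0\in\partial^sF_2(\bar x,\bar y_2)$ (Theorem 4.2). For $\sigma=w$, the constant term gives (1.1). For $\sigma=e$, the degree $n$ cannot be lowered in general.
- If $Y$ is finite-dimensional, with a solid cone that is not a lattice cone, then (1.2) can fail for $\sigma=e$ (Theorem 4.3).

For cones that are not lattice cones, our results do not supersede [1, Theorem 4.4].

The proof interpolates finitely many values of $F_2$ by a piecewise linear convex mapping. It uses a decomposition into basis cones in the spirit of Walkup and Wets [12], together with the fact, going back to Isermann [13], that polyhedral efficient points have strictly positive weights. The passage to polynomials uses the lexicographic description of total orders due to Hausner and Wendel [14]. For scalar systems of linear inequalities, that passage goes back to Jeroslow and Kortanek [15] and Blair [16]. Facial reduction [17] and lexicographic duality [18] are related methods.

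Section 2 fixes the notation. Section 3 introduces directedness and proves the interpolation theorem. Section 4 treats sums in Subsection 4.1 and compositions in Subsection 4.2. Section 5 gives optimality conditions.

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces, and $L(X,Y)$ is the space of continuous linear operators. The order $\le$ on $Y$ is induced by a closed pointed convex cone $Y_+\ne\{0\}$, whose dual cone is $Y_+^*$. The space $Y$ is a *vector lattice* if any two elements have an infimum. We assume neither order completeness nor continuity of the lattice operations. For finite nonempty subsets $Q,Q'$ of a vector lattice,

$$\inf(Q+Q')=\inf Q+\inf Q'.\tag{2.1}$$

A mapping $F:X\rightrightarrows Y$ is *convex* if $\operatorname{epi}F=\{(x,y):y\in F(x)+Y_+\}$ is convex. Its graph and domain are denoted by $\operatorname{gr}F$ and $\operatorname{dom}F$. A single-valued mapping is regarded as having empty values outside its domain.

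**Definition 2.1.** A set $D\subset Y$ is *admissible* if either $D=Y_+\setminus\{0\}$, or $D$ is an open convex cone such that

$$0\notin D,\qquad D+Y_+\subset D,\qquad D\cap Y_+\neq\emptyset .$$

These three properties also hold for $Y_+\setminus\{0\}$. For $(\bar x,\bar y)\in\operatorname{gr}F$, put

$$\begin{aligned}\partial^sF(\bar x,\bar y)&=\{T\in L(X,Y):T(x-\bar x)\le y-\bar y\ \ \forall(x,y)\in\operatorname{gr}F\},\\ \partial^DF(\bar x,\bar y)&=\{T\in L(X,Y):T(x-\bar x)-(y-\bar y)\notin D\ \ \forall(x,y)\in\operatorname{gr}F\}.\end{aligned}$$

The efficient subdifferential $\partial^e$ corresponds to $D_e=Y_+\setminus\{0\}$. The weak subdifferential $\partial^w$ corresponds to $D_w=\operatorname{int}Y_+$, which is assumed nonempty whenever $\sigma=w$. The proper subdifferential $\partial^p$ is the union of the $\partial^D$ over all open admissible $D\supset Y_+\setminus\{0\}$. This agrees with [1]: a dilating cone $\hat Y_+$ gives $D=\operatorname{int}\hat Y_+$, and $D$ gives the dilating cone $D\cup\{0\}$.

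As in [1], $F$ is *connected* at $x_0$ if it has a selection near $x_0$ that is continuous at $x_0$. It is *$w$-regular subdifferentiable* at $(\bar x,\bar y)$ if

$$\partial(y^*\circ F)(\bar x,y^*(\bar y))=y^*\circ\partial^sF(\bar x,\bar y)\qquad\forall y^*\in Y_+^*\setminus\{0\}.$$

Here $\partial$ is the strong subdifferential for $Y=\mathbb R$.

**Definition 2.2.** Let $(B_\alpha)$ be a net in $L(X,Y)$.

(a) We write $(B_\alpha)\in\tilde\partial^sF(\bar x,\bar y)$ if, for each $(x,y)\in\operatorname{gr}F$, eventually $B_\alpha(x-\bar x)\le y-\bar y$.

(b) We write $(B_\alpha)\in\tilde\partial^DF(\bar x,\bar y)$ if, for each $(x,y)\in\operatorname{gr}F$, eventually $B_\alpha(x-\bar x)-(y-\bar y)\notin D$.

The classes $\tilde\partial^e,\tilde\partial^w,\tilde\partial^p$ are obtained from $\tilde\partial^D$ as above. We denote by $\tilde\partial^DF_1(\bar x,\bar y_1)\oplus\tilde\partial^sF_2(\bar x,\bar y_2)$ the set of $T\in L(X,Y)$ for which some net satisfies

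$$(B_\alpha)\in\tilde\partial^sF_2(\bar x,\bar y_2),\qquad(T-B_\alpha)\in\tilde\partial^DF_1(\bar x,\bar y_1).\tag{2.2}$$

The starting index may depend on $(x,y)$. Constant nets give back the usual subdifferentials and their usual sum.

For a convex $F$, define its *radial mapping* at $(\bar x,\bar y)\in\operatorname{gr}F$ by

$$R(h)=\{v\in Y:\bar y+\tau v\in F(\bar x+\tau h)+Y_+\text{ for some }\tau>0\}.$$

By convexity, the inclusion persists for all smaller $\tau>0$. The graph of $R$ is the convex cone generated by $\operatorname{epi}F-(\bar x,\bar y)$. We write $R_i$ for the radial mapping of $F_i$ at $(\bar x,\bar y_i)$.

**Lemma 2.1.** *Let $F_1,F_2$ be convex and let $D$ be admissible.*

(i) *$T\in\partial^D(F_1+F_2)(\bar x,\bar y_1+\bar y_2)$ if and only if $Th\notin R_1(h)+R_2(h)+D$ for every $h\in X$.*

(ii) *If $(B_\alpha)\in\tilde\partial^sF_2(\bar x,\bar y_2)$ and $v\in R_2(h)$, then eventually $B_\alpha h\le v$.*

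*Proof.* (i) Suppose $Th=v_1+v_2+d$ with $v_i\in R_i(h)$ and $d\in D$. For a common $\tau>0$, there are $y_i\in F_i(\bar x+\tau h)$ with $y_i\le\bar y_i+\tau v_i$. Then

$$T(\tau h)-(y_1+y_2-\bar y_1-\bar y_2)\in\tau d+Y_+\subset D,$$

so $T$ is not a subgradient. The converse follows by taking $\tau=1$.

(ii) Apply Definition 2.2(a) at a point $(\bar x+\tau h,y)\in\operatorname{gr}F_2$ with $y\le\bar y_2+\tau v$. □

We freely use the following facts from [19, Sections 18–20]. Sums, finite intersections and linear images of polyhedral cones are polyhedral. The dual of an intersection of two polyhedral cones is the sum of their duals. A nonempty polyhedron containing no line is the sum of its recession cone and the convex hull of its vertices.

## 3. DIRECTEDNESS AND PIECEWISE LINEAR INTERPOLATION

In this section $Y$ is a vector lattice. The following notion takes the place of regular subdifferentiability.

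**Definition 3.1.** Let $D$ be admissible. A convex mapping $F$ is *$D$-directed* at $(\bar x,\bar y)\in\operatorname{gr}F$ if $F(\bar x)\subset\bar y+Y_+$ and

$$\inf Q+D\subset R(h)+D\tag{3.1}$$

for every $h\in X$ and every finite nonempty $Q\subset R(h)$.

We say that $F$ has *directed values* if any two elements of $F(x)$ have a common lower bound in $F(x)$, for every $x$. This makes sense for any order.

**Proposition 3.1.** *Let $F$ be convex and $(\bar x,\bar y)\in\operatorname{gr}F$.*

(i) *If $F$ has directed values and $F(\bar x)\subset\bar y+Y_+$, then $F$ is $D$-directed at $(\bar x,\bar y)$ for every admissible $D$. In particular, this holds at every graph point of a single-valued $F$.*

(ii) *If $F$ is connected at $\bar x$, $w$-regular subdifferentiable at $(\bar x,\bar y)$, and $\partial^sF(\bar x,\bar y)\ne\emptyset$, then $F$ is $D$-directed at $(\bar x,\bar y)$ for every open admissible $D$.*

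*Proof.* (i) Choose one $\tau>0$ that works for all elements of $Q$. By directedness, some $y\in F(\bar x+\tau h)$ satisfies $y\le\bar y+\tau v$ for all $v\in Q$. Hence $\inf Q\in R(h)$.

(ii) The existence of a strong subgradient gives $F(\bar x)\subset\bar y+Y_+$. Suppose that $v=\inf Q+d$, with $d\in D$, lies outside the open convex set $R(h)+D$. Separation gives $y^*\in Y_+^*$, strictly positive on $D$, such that

$$y^*(v)\le\varphi(h),\qquad\text{where }\varphi(\cdot)=\inf y^*(R(\cdot)).$$

The function $\varphi$ is sublinear. It has a linear minorant because $\partial^sF(\bar x,\bar y)\neq\emptyset$, and it is bounded above near $0$ by connectedness. Hence it is finite and continuous.

The Hahn–Banach theorem gives $x^*\in X^*$ with $x^*\le\varphi$ and $x^*(h)=\varphi(h)$. Then $x^*\in\partial(y^*\circ F)(\bar x,y^*(\bar y))$, so $x^*=y^*\circ B$ for a strong subgradient $B$. Since $Bh\le\inf Q$, we obtain $y^*(v)\le y^*(\inf Q)<y^*(v)$, which is impossible. □

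Directedness covers mappings for which (1.1) itself fails.

**Example 3.1.** Let $X=\mathbb R$, $Y=C[0,1]$, $F_1\equiv\{0\}$ and $F_2=f$, where $f(x)(\omega)=\max(x-\omega,0)$. The mapping $f$ is continuous and convex, and $\partial^sf(0,0)=\{0\}$.

Let $Tx$ be the constant function $x/2$. Since $(Tx-f(x))(0)=-|x|/2$, we have $T\in\partial^ef(0,0)\subset\partial^wf(0,0)$. But $T\notin\partial^wF_1(0,0)$, so (1.1) fails for $\sigma=w$.

Now put $B_tx=xf(t)/t$ for $0<t\le1$. Then $B_tx\le f(x)$ whenever $x\le0$ or $x\ge t$. Moreover, $(T-B_t)(1)$ changes sign on $[0,1]$. Thus $(B_t)_{t\downarrow0}$ satisfies (2.2) with $D=D_e$.

The next result is the main tool for the sum rule.

**Theorem 3.1.** *Let $(a_j,b_j)\in X\times Y$ for $j=1,\dots,N$. Let $K$ be the convex cone generated by the $a_j$, and let $L=\operatorname{span}K$. For $h\in K$, put*

$$\Lambda(h)=\Big\{\lambda\in\mathbb R^N_+:\sum_j\lambda_ja_j=h\Big\},\qquad M(h)=\Big\{\sum_j\lambda_jb_j:\lambda\in\Lambda(h)\Big\}.$$

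*Assume that $M(0)\subset Y_+$. Then there are polyhedral cones $K_1,\dots,K_r$ with union $K$ and linear mappings $B_1,\dots,B_r:L\to Y$ such that*

(a) *$B_ka_j\le b_j$ for all $j$ and $k$;*

(b) *for $h\in K_k$, the vector $B_kh$ is the infimum of a finite nonempty subset of $M(h)$.*

*Proof.* If $L=\{0\}$, take $r=1$ and $B_1=0$. Otherwise, call $J\subset\{1,\dots,N\}$ a basis if $(a_j)_{j\in J}$ is a basis of $L$. Let $C_J$ be the cone generated by these vectors, and define a linear mapping $P_J:L\to Y$ by $P_Ja_j=b_j$ for $j\in J$. By Carathéodory's theorem, the cones $C_J$ cover $K$. Also $P_Jh\in M(h)$ for $h\in C_J$. Set

$$g(h)=\inf\{P_Jh:J\text{ is a basis and }h\in C_J\},\qquad h\in K.$$

Every vertex of $\Lambda(h)$ is supported in a basis, and the recession cone of $\Lambda(h)$ is $\Lambda(0)$. Since $M(0)\subset Y_+$, it follows that $g(h)$ is a lower bound of all of $M(h)$. In particular, $g(a_j)\le b_j$. The inclusion $M(h)+M(h')\subset M(h+h')$ and (2.1) show that $g$ is subadditive. It is also positively homogeneous.

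Remove from $L$ the finitely many hyperplanes spanned by facets of the cones $C_J$. The components of the remainder are open convex cones. Each component is either contained in a given $C_J$ or disjoint from it. Let $O_1,\dots,O_r$ be the components contained in $K$. Their closures $K_k$ are polyhedral and cover $K$.

Fix $k$ and define

$$q(h)=\inf\{P_Jh:O_k\subset C_J\},\qquad h\in L.$$

The mapping $q$ is superadditive. It equals $g$ on $O_k$, and $q\ge g$ on $K_k$. Hence $g$ is both subadditive and superadditive on $O_k$. Its restriction to $O_k$ therefore extends to a linear mapping $B_k$ on $O_k-O_k=L$.

Fix $o\in O_k$. For $h\in K$ and small $\tau>0$, we have $o+\tau h\in O_k$, and so

$$B_k(o+\tau h)=g(o+\tau h)\le B_ko+\tau g(h).$$

Thus $B_k\le g$ on $K$, which proves (a). For $h\in K_k$, we have $o+h\in O_k$, and so

$$B_ko+q(h)\le q(o+h)=B_k(o+h).$$

Consequently $q(h)\le B_kh\le g(h)\le q(h)$. Hence $B_kh=g(h)$, which proves (b). □

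## 4. σ-SUBDIFFERENTIAL CALCULUS RULES

### 4.1. Addition

We can now state the main result.

**Theorem 4.1.** *Let $Y$ be a vector lattice and $D$ an admissible set. Let $F_2:X\rightrightarrows Y$ be convex and $(\bar x,\bar y_2)\in\operatorname{gr}F_2$.*

(i) *If $F_2$ is $D$-directed at $(\bar x,\bar y_2)$, then, for every convex $F_1:X\rightrightarrows Y$ and every $\bar y_1\in F_1(\bar x)$,*

$$\partial^D(F_1+F_2)(\bar x,\bar y_1+\bar y_2)=\tilde\partial^DF_1(\bar x,\bar y_1)\oplus\tilde\partial^sF_2(\bar x,\bar y_2).\tag{4.1}$$

(ii) *Conversely, suppose that $F_2(\bar x)\cap(\bar y_2-D)=\emptyset$ and that (4.1) holds for all such $F_1$ and $\bar y_1$. Then $F_2$ is $D$-directed at $(\bar x,\bar y_2)$.*

In the case excluded from (ii), both sides of (4.1) are always empty.

*Proof.* (i) Let $T$ and $(B_\alpha)$ satisfy (2.2), and let $y_i\in F_i(x)$ for $i=1,2$. Suppose that

$$T(x-\bar x)-(y_1+y_2-\bar y_1-\bar y_2)\in D.$$

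The vector $y_2-\bar y_2-B_\alpha(x-\bar x)$ eventually lies in $Y_+$. Adding it gives $(T-B_\alpha)(x-\bar x)-(y_1-\bar y_1)\in D$ eventually, contrary to (2.2). This proves the inclusion $\supset$, without using convexity or directedness.

For the other inclusion, let $T$ belong to the left-hand side of (4.1). Fix finite nonempty sets $S_i\subset\operatorname{gr}F_i$. We shall construct $B\in L(X,Y)$ such that

$$\begin{aligned}B(x-\bar x)&\le y-\bar y_2&&\forall(x,y)\in S_2,\\ (T-B)(x-\bar x)-(y-\bar y_1)&\notin D&&\forall(x,y)\in S_1.\end{aligned}\tag{4.2}$$

These operators, indexed by the pairs $(S_1,S_2)$ ordered by inclusion, then satisfy (2.2).

*Step 1: interpolation.* Let $(a_j,b_j)$ enumerate $S_2-(\bar x,\bar y_2)$. In the notation of Theorem 3.1, $M(h)\subset R_2(h)$. Moreover $R_2(0)=Y_+$, because $F_2(\bar x)\subset\bar y_2+Y_+$. That theorem therefore provides cones $K_k$ and mappings $B_k$, for $1\le k\le r$.

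Let $E$ be the convex cone generated by the points

$$\big(x-\bar x,\ y-\bar y_1-T(x-\bar x)\big),\qquad(x,y)\in S_1.$$

Then $v+Th\in R_1(h)$ for all $(h,v)\in E$.

Choose $u\in D\cap Y_+$. Choose finite-dimensional subspaces $X_0\subset X$ and $V\subset Y$ such that $K\subset X_0$, $E\subset X_0\times V$, and $V$ contains $u$ and the ranges of the $B_k$. Extend each $B_k$ to a linear mapping from $X_0$ to $V$.

*Step 2: a scalarizing functional.* Consider the polyhedral cone

$$\Gamma=\sum_{k=1}^r\{v+B_kh:(h,v)\in E,\ h\in K_k\}\subset V.$$

By Theorem 3.1(b) and (2.1), every element of $\Gamma$ has the form $v+\inf Q$, where $(h,v)\in E$ and $Q\subset R_2(h)$ is finite and nonempty. If such an element belonged to $-D$, then (3.1) would give $-v\in R_2(h)+D$. It would follow that

$$Th=(v+Th)-v\in R_1(h)+R_2(h)+D,$$

contrary to Lemma 2.1(i). Hence $\Gamma\cap(-D)=\emptyset$.

There is therefore a linear functional $y^*$ on $V$ with

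$$y^*\ge0\text{ on }\Gamma,\qquad y^*>0\text{ on }D\cap V,\qquad y^*(u)=1.$$

Indeed, if $D$ is open, separate the nonempty open cone $D\cap V$ from $-\Gamma$. If $D=Y_+\setminus\{0\}$, the closed pointed cone $Y_+\cap V$ has a compact convex base. This base can be strictly separated from the closed cone $-\Gamma$.

*Step 3: the operator.* The cones $K_k$ cover $K$, so

$$\max_{1\le k\le r}y^*(v+B_kh)\ge0\qquad\forall(h,v)\in E\cap(K\times V).$$

Thus the vectors $(y^*(v+B_kh))_{k=1}^r$ form a convex cone that misses the open negative orthant of $\mathbb R^r$. By separation, there is a convex combination $\bar B$ of $B_1,\dots,B_r$ with $y^*(v+\bar Bh)\ge0$ on $E\cap(K\times V)$.

Both $E$ and $K\times V$ are polyhedral. Hence there is a linear functional $\nu$ on $X_0$ such that

$$\nu\ge0\text{ on }K,\qquad y^*(v+\bar Bh)-\nu(h)\ge0\quad\forall(h,v)\in E.$$

Define $Bh=\bar Bh-\nu(h)u$. Then $Ba_j\le\bar Ba_j\le b_j$. For $(h,v)\in E$, we have $y^*(v+Bh)\ge0$, and so $-(v+Bh)\notin D$. Composing $B$ with a continuous projection of $X$ onto $X_0$ gives an operator satisfying (4.2).

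(ii) First take $\operatorname{gr}F_1=\{(\bar x,0)\}$. The left-hand side of (4.1) contains $0$, so $\tilde\partial^sF_2(\bar x,\bar y_2)$ contains a net. Testing this net at $x=\bar x$ gives $F_2(\bar x)\subset\bar y_2+Y_+$. Therefore $R_2(0)=Y_+$, and (3.1) holds for $h=0$.

Suppose that (3.1) fails for some $h\neq0$, say $v=\inf Q+d\notin R_2(h)+D$ with $d\in D$. Take

$$\operatorname{gr}F_1=\{(\bar x+\tau h,-\tau v):\tau\ge0\},\qquad\bar y_1=0.$$

By Lemma 2.1(i), the left-hand side of (4.1) contains $T=0$. Let $(B_\alpha)$ satisfy (2.2). By Lemma 2.1(ii), eventually $B_\alpha h\le\inf Q$, and then $v-B_\alpha h\in D$. This contradicts (2.2) at the point $(\bar x+h,-v)\in\operatorname{gr}F_1$. □

**Corollary 4.1.** *Let $Y$ be a vector lattice, let $F_1,F_2$ be convex, and let $\bar y_i\in F_i(\bar x)$. Suppose that $F_2$ has directed values and $F_2(\bar x)\subset\bar y_2+Y_+$. Then (1.2) holds for $\sigma\in\{e,p\}$, and for $\sigma=w$ if $\operatorname{int}Y_+\ne\emptyset$.*

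*Proof.* Combine Proposition 3.1(i) with Theorem 4.1(i). For $\sigma=p$, take the union over the relevant sets $D$. □

In finite dimensions, the nets can be described by finitely many matrices. The following lemma is a form of the classical lexicographic construction [14, 15, 16]. We include its proof.

**Lemma 4.1.** *For every net $(B_\alpha)$ of $m\times n$ matrices, there is a matrix Laurent polynomial*

$$B(t)=\sum_{k=-n}^nt^kB_k$$

*with the following property. For each $(h,v)\in\mathbb R^n\times\mathbb R^m$, the sign vector of $v+B(t)h$ is constant for small $t>0$. It equals the sign vector of $v+B_\alpha h$ for arbitrarily large $\alpha$.*

*Proof.* Fix an ultrafilter $\mathcal U$ containing all tails of the index set. It suffices to reproduce, in each row, the sign taken on a set of indices belonging to $\mathcal U$.

Let $b_\alpha$ be a fixed row of $B_\alpha$, and put $\ell_\alpha(h,\rho)=\rho+b_\alpha h$ on $W_0=\mathbb R^n\times\mathbb R$. Given $W_j$, stop if $\ell_\alpha|_{W_j}=0$ on a member of $\mathcal U$. Otherwise put

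$$\psi_j=\lim_{\mathcal U}\frac{\ell_\alpha|_{W_j}}{\|\ell_\alpha|_{W_j}\|},\qquad W_{j+1}=\ker\psi_j\subset W_j.$$

This produces $\psi_0,\dots,\psi_d$ with $d\le n$. Extend them linearly to $W_0$. Along $\mathcal U$, the sign of $\ell_\alpha(h,\rho)$ is that of the first nonzero $\psi_j(h,\rho)$, and it is zero if there is none.

Since $\ell_\alpha(0,1)=1$, there is a first index $i$ with $\psi_i(0,1)\ne0$, and this value is positive. Rescale $\psi_i$ to make it $1$. Subtract multiples of $\psi_i$ from the later functionals so that they vanish at $(0,1)$. These operations preserve the sign of the first nonzero term. The identity

$$\sum_{j=0}^dt^{j-i}\psi_j(h,\rho)=\rho+b(t)h$$

now defines the required row $b(t)$. □

**Theorem 4.2.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $Y_+=\mathbb R^m_+$ and $\sigma\in\{e,w\}$. Let $F_1,F_2$ be convex, $\bar y_i\in F_i(\bar x)$, and let $F_2$ be $D_\sigma$-directed at $(\bar x,\bar y_2)$. Then $T\in\partial^\sigma(F_1+F_2)(\bar x,\bar y_1+\bar y_2)$ if and only if some $B(t)=\sum_{k=-n}^nt^kB_k$ satisfies*

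$$(B(t))_{t\downarrow0}\in\tilde\partial^sF_2(\bar x,\bar y_2),\qquad(T-B(t))_{t\downarrow0}\in\tilde\partial^\sigma F_1(\bar x,\bar y_1).\tag{4.3}$$

*If $\bar x\in\operatorname{int}\operatorname{dom}F_2$, then such a $B(t)$ has no negative powers and $B_0\in\partial^sF_2(\bar x,\bar y_2)$. If moreover $\sigma=w$, then $T-B_0\in\partial^wF_1(\bar x,\bar y_1)$.*

*Proof.* Membership of a vector in $Y_+$, $D_e$ or $D_w$ depends only on its sign vector. The equivalence thus follows from Theorem 4.1 and Lemma 4.1.

If $\bar x\pm h\in\operatorname{dom}F_2$, the first condition in (4.3) bounds $B(t)h$ from both sides as $t\downarrow0$. At an interior point, this excludes negative powers. The remaining assertions follow by letting $t\downarrow0$, since $Y_+$ and $Y\setminus D_w$ are closed. □

For $\sigma=e$, the full degree is needed even with two differentiable objectives.

**Example 4.1.** On $\mathbb R^n$, define recursively $s_1(x)=x_1$ and $s_k(x)=x_k+\sqrt{s_{k-1}(x)}$. Each $s_k$ is continuous and concave on the set where its predecessors are nonnegative. Hence

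$$C=\{x:s_1(x)\ge0,\dots,s_n(x)\ge0\}$$

is closed and convex.

Write $x\succ0$ if $x\neq0$ and its first nonzero coordinate is positive. Every nonzero $x\in C$ satisfies $x\succ0$. Conversely, if $x\succ0$, then $\tau x\in C$ for small $\tau>0$. Indeed, an estimate $s_k(\tau x)\ge c\tau$ with $c>0$ implies $s_{k+1}(\tau x)\ge\tau$ for small $\tau$.

Consider the convex $C^1$ mappings into $(\mathbb R^2,\mathbb R^2_+)$ given by

$$f_1(x)=(x_1^2+\dots+x_{n-1}^2,\,-x_n),\qquad f_2(x)=(\operatorname{dist}(x,-C)^2,\,0).$$

The inequality $f_1(x)+f_2(x)\le0$ forces $x=0$. Thus $0\in\partial^e(f_1+f_2)(0,0)$.

Let $B(t)$ be any Laurent polynomial satisfying (4.3) with $T=0$, $\bar x=0$ and $\sigma=e$. Its second row is zero. By the proof of Theorem 4.2, its first row $b(t)$ contains only positive powers, since $\partial^sf_2(0,0)=\{0\}$.

Testing the first condition in (4.3) on $-C$ shows that eventually $b(t)x\ge0$ for each $x\succ0$. Testing the second at $h=(0,\dots,0,1)$ shows that eventually $b(t)h>0$. If $x\succ0$, then $x-\varepsilon h\succ0$ for small $\varepsilon>0$, and so eventually $b(t)x>0$.

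The coefficients of $b(t)$ therefore have no common nonzero null vector. At least $n$ of them are nonzero, so $\deg B\ge n$. In particular, (1.1) fails for $\sigma=e$.

We next show that the lattice assumption cannot be dropped.

**Theorem 4.3.** *Let $\dim Y<\infty$ and $\operatorname{int}Y_+\ne\emptyset$. Suppose that $Y$ is not a vector lattice. Then there are convex mappings $F_1,F_2:X\rightrightarrows Y$, with $\dim X\le3$, for which (1.2) fails with $\sigma=e$, $\bar x=0$ and $\bar y_1=\bar y_2=0$. The mapping $F_2$ has directed values, satisfies $F_2(0)=Y_+$, is connected everywhere, and is $w$-regular subdifferentiable at $(0,0)$.*

*Proof.* We begin with a construction common to the two cases below. Let $\Phi\ne\{0\}$ be a face of $Y_+$, let $V=\operatorname{span}\Phi$, and let $u_*\in\operatorname{ri}\Phi$. Note that $V\cap Y_+=\Phi$. Take finitely many convex cones $C_i\subset X$, any two of which meet only at $0$. Take vectors $u_i\in\Phi\setminus\{0\}$ with $u_i+u_j\in\operatorname{ri}\Phi$ for $i\ne j$. Put $u(0)=0$, $u(x)=u_i$ on $C_i\setminus\{0\}$, and $u(x)=u_*$ elsewhere. Define

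$$F_2(x)=\{\tau u(x):\tau>0\}+Y_+.$$

For $\tau,\tau'>0$, the vector $\tau u(x)+\tau'u(x')$ dominates a positive multiple of $u(x+x')$. This is clear if $x=0$, if $x'=0$, or if both points lie in the same $C_i$. In all other cases the vector lies in $\operatorname{ri}\Phi$. Hence $\operatorname{gr}F_2$ is a convex cone.

The values of $F_2$ are directed, and $u_*$ is a constant selection. Since $0\in\operatorname{cl}F_2(x)\subset Y_+$ for all $x$, the strong and the scalarized subdifferentials at $(0,0)$ all equal $\{0\}$. So $F_2$ has the stated properties.

Let $(B_\alpha)\in\tilde\partial^sF_2(0,0)$. For each $x$ and $\varepsilon>0$, eventually $-\varepsilon u_*\le B_\alpha x\le\varepsilon u_*$. Consequently,

$$B_\alpha\to0,\qquad\text{and eventually }B_\alpha(X)\subset V.\tag{4.4}$$

*Case 1: $Y_+$ is not polyhedral.* By Straszewicz's theorem [19, Theorem 18.6], applied to a compact base, $Y_+^*$ has infinitely many exposed rays. The extreme rays of $Y_+$ span $Y$. Hence some extreme ray $\mathbb R_+u_0$ of $Y_+$ is such that infinitely many of these exposed rays are positive at $u_0$. Among them, choose distinct rays $\mathbb R_+z_1,\dots,\mathbb R_+z_k$ with

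$$\sum_{i=1}^kc_iz_i=0,\qquad\text{all }c_i\ne0.$$

Choose $u_i\in Y_+$ such that the elements of $Y_+^*$ vanishing at $u_i$ are exactly those of $\mathbb R_+z_i$. Then $u_i+u_j\in\operatorname{int}Y_+$ for $0\le i<j\le k$.

Take distinct real numbers $\mu_i$ with $c_i\mu_i>0$. In $X=\mathbb R^2$, put $h=(0,1)$ and $x_i=c_i(1,\mu_i)$. Apply the construction with $\Phi=Y_+$, $C_0=\mathbb Rh$ and $C_i=\mathbb R_+x_i$. Let $\mathbb R_+v$ be an extreme ray of $Y_+$ other than $\mathbb R_+u_0$, and set

$$\operatorname{gr}F_1=\mathbb R_+(h,-v).$$

No positive multiple of $u_0$ lies below $v$, so $0\in\partial^e(F_1+F_2)(0,0)$.

Let $(B_\alpha)\in\tilde\partial^sF_2(0,0)$. Eventually $-u_0\le B_\alpha h\le u_0$, and so $B_\alpha h=\beta_\alpha u_0$ by extremality. Also, eventually $z_i(B_\alpha x_i)\le z_i(u_i)=0$. Summing these inequalities gives

$$\beta_\alpha\sum_{i=1}^kc_i\mu_iz_i(u_0)\le0.$$

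Thus $\beta_\alpha\le0$, and eventually $v-B_\alpha h\in D_e$. It follows that $(-B_\alpha)\notin\tilde\partial^eF_1(0,0)$.

*Case 2: $Y_+$ is polyhedral.* It is not simplicial, because simplicial cones are lattice cones. Choose faces $\Phi_0\subset\Phi$ such that the image of $\Phi$ in $\operatorname{span}\Phi/\operatorname{span}\Phi_0$ is non-simplicial and has the least possible dimension.

By minimality, a base of this image is both a simple and a simplicial polytope. Such a polytope is a simplex unless it has dimension two [20, Section 12]. The base is therefore a polygon with at least four sides.

Four consecutive sides give four distinct facets of $\Phi$, defined by linear functionals $z_1,\dots,z_4$ on $V$ that are nonnegative on $\Phi$. They correspond to consecutive vertices of the dual polygon. After positive rescaling, we thus have

$$z_1+z_3=z_2+z_4.$$

The first two facets meet in a face of codimension two in $\Phi$, which lies in no other facet. Choose $u_{12}$ in the relative interior of this face, and choose $u_i\in\operatorname{ri}(\Phi\cap\ker z_i)$.

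Let $h_1,h_2,h_3$ be a basis of $X=\mathbb R^3$. Apply the construction with

$$C_1=\mathbb R_+(h_1-h_3)+\mathbb R_+h_2,\quad C_2=\mathbb R_+(h_2+h_3),\quad C_3=-\mathbb R_+h_3,\quad C_4=\mathbb R_+h_3.$$

Set

$$\operatorname{gr}F_1=\mathbb R_+(h_1,-u_1)+\mathbb R_+(h_2,-u_{12}).$$

Consider $x=ah_1+bh_2$ with $a,b\ge0$. If $a>0$, then $u(x)=u_*$. Applying $z_1$ shows that no positive multiple of $u_*$ lies below $au_1+bu_{12}$. If $a=0<b$, then $u(x)=u_1$. Applying $z_2$ shows that no positive multiple of $u_1$ lies below $bu_{12}$. Hence $0\in\partial^e(F_1+F_2)(0,0)$.

Let $(B_\alpha)\in\tilde\partial^sF_2(0,0)$. For large $\alpha$, write $\beta_i=z_i\circ B_\alpha$. Testing at the generators of the cones $C_i$ gives, eventually, $\beta_1(h_2)\le0$ and

$$\beta_1(h_1)+\beta_2(h_2)\le\beta_1(h_3)-\beta_2(h_3)=\beta_4(h_3)-\beta_3(h_3)\le0.$$

So for each large $\alpha$, either $\beta_1(h_1)\le0$ or $\beta_2(h_2)\le0$. In the first case $u_1-B_\alpha h_1\in\Phi\setminus\{0\}$. In the second case $u_{12}-B_\alpha h_2\in\Phi\setminus\{0\}$. In both cases, the facet inequalities that are strict at $u_1$, respectively $u_{12}$, persist by (4.4). Again $(-B_\alpha)\notin\tilde\partial^eF_1(0,0)$. □

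**Remark 4.1.** The obstruction can occur for smooth single-valued mappings. Order the symmetric $2\times2$ matrices by positive semidefiniteness. On $\mathbb R^2$, take $f_1(x)=-x_1\operatorname{diag}(0,1)$ and $f_2(x)=xx^\top$. Then $0\in\partial^e(f_1+f_2)(0,0)$, whereas $0\notin\partial^ef_1(0,0)$. The inequalities $\pm Bx\le xx^\top$ force $Bx\in\mathbb R\,xx^\top$. Imposed at $(1,0)$, $(0,1)$ and $(1,1)$, they force $B=0$. Hence (1.2) fails for $\sigma=e$.

### 4.2. Composition

Let $Z$ be a Hausdorff locally convex space preordered by a convex cone $Z_+$. A mapping $H:Z\rightrightarrows Y$ is *nondecreasing* if $H(z')\subset H(z)+Y_+$ whenever $z'-z\in Z_+$. The next result is the counterpart of [1, Theorem 4.5].

**Theorem 4.4.** *Let $Y$ be a vector lattice and $D$ an admissible set. Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$ be convex, with $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$ and $\bar y_2\in H(\bar z)$. Suppose that $H$ is nondecreasing and $D$-directed at $(\bar z,\bar y_2)$.*

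*Then $T\in\partial^D(F+H\circ G)(\bar x,\bar y_1+\bar y_2)$ if and only if there is a net $(A_\alpha)\in\tilde\partial^sH(\bar z,\bar y_2)$ such that, for each $x\in X$, $y\in F(x)$ and $z\in G(x)$, eventually*

$$T(x-\bar x)-(y-\bar y_1)-A_\alpha(z-\bar z)\notin D.\tag{4.5}$$

*Proof.* For sufficiency, let $y_2\in H(z)$. Eventually $A_\alpha(z-\bar z)\le y_2-\bar y_2$. Together with (4.5) and $D+Y_+\subset D$, this gives $T(x-\bar x)-(y+y_2-\bar y_1-\bar y_2)\notin D$.

For necessity, define

$$W(z)=\{y-T(x-\bar x):x\in X,\ y\in F(x),\ z\in G(x)+Z_+\}.$$

The mapping $W$ is convex, and $\bar y_1\in W(\bar z)$. Since $H$ is nondecreasing, $H(z)\subset(H\circ G)(x)+Y_+$ whenever $z\in G(x)+Z_+$. The assumption on $T$ therefore gives $0\in\partial^D(W+H)(\bar z,\bar y_1+\bar y_2)$.

Theorem 4.1 provides $(A_\alpha)\in\tilde\partial^sH(\bar z,\bar y_2)$ with $(-A_\alpha)\in\tilde\partial^DW(\bar z,\bar y_1)$. The latter condition implies (4.5). □

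## 5. σ-EFFICIENCY OPTIMALITY CONDITIONS

Let $F:X\rightrightarrows\mathbb R^m$ and $G:X\rightrightarrows\mathbb R^k$ be convex for the componentwise orders. Consider the problem

$$(\mathrm P)\qquad\text{minimize }F(x)\quad\text{subject to }G(x)\cap(-\mathbb R^k_+)\ne\emptyset.$$

An additional convex constraint can be included in the domain of $F$. A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x$ feasible is *$\sigma$-efficient* if $\bar y-y\notin D_\sigma$ for all feasible $x$ and all $y\in F(x)$.

In contrast with [1, Theorem 5.2], the following criterion includes $\sigma=e$ and needs no constraint qualification. The size of its multiplier does not depend on $X$.

**Theorem 5.1.** *Let $\sigma\in\{e,w\}$, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-\mathbb R^k_+)$. Then $(\bar x,\bar y)$ is $\sigma$-efficient for $(\mathrm P)$ if and only if there is an $m\times k$ matrix Laurent polynomial $A(t)=\sum_{j=-k}^kt^jA_j$ such that*

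(a) *for all small $t>0$, the entries of $A(t)$ are nonnegative and $A(t)\bar z=0$;*

(b) *for each $x\in X$, $y\in F(x)$ and $z\in G(x)$, we have $\bar y-y-A(t)z\notin D_\sigma$ for all sufficiently small $t>0$.*

*Proof.* Let $H(z)=\{0\}$ for $z\in-\mathbb R^k_+$, and $H(z)=\emptyset$ otherwise. This mapping is convex and nondecreasing. It is $D_\sigma$-directed at $(\bar z,0)$ by Proposition 3.1(i). The pair $(\bar x,\bar y)$ is $\sigma$-efficient exactly when $0\in\partial^\sigma(F+H\circ G)(\bar x,\bar y)$.

By Theorem 4.4, this is equivalent to the existence of a net in $\tilde\partial^sH(\bar z,0)$ satisfying (4.5) with $T=0$. Both conditions depend only on sign vectors. By Lemma 4.1, the net can be taken in the form $(A(t))_{t\downarrow0}$.

Now test the strong subgradient condition at $z=0$, at $z=2\bar z$, and at $\bar z$ minus each coordinate vector. This gives (a). Conversely, (a) implies $A(t)(z-\bar z)\le0$ for all $z\in-\mathbb R^k_+$ and all small $t>0$. Under (a), condition (4.5) is exactly (b). □

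## REFERENCES

[1] M. Laghdir, M. Echchaabaoui, Pareto subdifferential calculus for convex set-valued mappings and applications to set optimization, J. Appl. Numer. Optim. 4 (2022), 315–339.

[2] M. El Maghri, M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, SIAM J. Optim. 19 (2009), 1970–1994.

[3] L.-J. Lin, Optimization of set-valued functions, J. Math. Anal. Appl. 186 (1994), 30–51.

[4] A. Taa, On subdifferential calculus for set-valued mappings and optimality conditions, Nonlinear Anal. 74 (2011), 7312–7324.

[5] M. Valadier, Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, Math. Scand. 30 (1972), 65–74.

[6] J. Zowe, Subdifferentiability of convex functions with values in an ordered vector space, Math. Scand. 34 (1974), 69–83.

[7] M. El Maghri, Pareto–Fenchel ε-subdifferential sum rule and ε-efficiency, Optim. Lett. 6 (2012), 763–781.

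[8] C. Gutiérrez, L. Huerga, B. Jiménez, V. Novo, Proper approximate solutions and ε-subdifferentials in vector optimization: Moreau–Rockafellar type theorems, J. Convex Anal. 21 (2014), 857–886.

[9] L. Thibault, Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997), 1434–1444.

[10] C. Gutiérrez, L. Huerga, V. Novo, L. Thibault, Sequential ε-subdifferential calculus for scalar and vector mappings, Set-Valued Var. Anal. 25 (2017), 383–403.

[11] B.S. Mordukhovich, O. Nguyen, Subdifferential calculus for ordered set-valued mappings between infinite-dimensional spaces, arXiv:2410.11362.

[12] D.W. Walkup, R.J.-B. Wets, Lifting projections of convex polyhedra, Pacific J. Math. 28 (1969), 465–475.

[13] H. Isermann, Proper efficiency and the linear vector maximum problem, Oper. Res. 22 (1974), 189–191.

[14] M. Hausner, J.G. Wendel, Ordered vector spaces, Proc. Amer. Math. Soc. 3 (1952), 977–982.

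[15] R.G. Jeroslow, K.O. Kortanek, On semi-infinite systems of linear inequalities, Israel J. Math. 10 (1971), 252–258.

[16] C.E. Blair, A note on infinite systems of linear inequalities in $\mathbb R^n$, J. Math. Anal. Appl. 48 (1974), 150–154.

[17] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981), 495–530.

[18] J.E. Martínez-Legaz, Lexicographical order and duality in multiobjective programming, European J. Oper. Res. 33 (1988), 342–348.

[19] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[20] A. Brøndsted, An Introduction to Convex Polytopes, Springer, New York, 1983.
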